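# Distributed Mean Estimation with Gaussian Errors: Extending DRIVE's Unbiasedness to Higher Moments and the Exact Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning systems often compress gradients by rotating and quantizing them. Vargaftik et al. proved that DRIVE, with a uniform rotation and any sign-symmetric quantizer, has an error of mean zero. We strengthen this guarantee. For any quantizer, replacing DRIVE's scale by O(log d) bits makes the first K moments of the error exactly those of an isotropic Gaussian, with no asymptotic increase in variance for any K = o(d). If messages may occasionally be longer, the error can be made exactly Gaussian, in near-linear time for scalar quantizers. We also determine the optimal fixed-length budget per coordinate for every ratio K/d. The formula shows that the range K = o(d) cannot be extended.

## 1 Introduction

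In Distributed Mean Estimation (DME), a Parameter Server (PS) estimates the average of n vectors in ℝ^d from short messages sent by the clients that hold them. The usual requirement is that each client's compression error has mean zero. This suffices for averaging, but the rest of the error distribution may still depend on the input. That dependence matters when the PS computes nonlinear statistics, or when the error is meant to serve as calibrated noise.

Random rotation before quantization was proposed for DME in [4]. DRIVE [1] sends the signs of the rotated coordinates and a scale that removes the bias. The main theorem of [2], later developed into EDEN [3], extends this unbiasedness to all sign-symmetric quantizers. Recent work studies fast rotations. Two randomized Hadamard transforms give DRIVE a vanishing bias [6], and one transform with dithering gives exact unbiasedness [7, 8]. These results fix the first moment of the error and bound its size.

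Other methods control more of the distribution, using specially designed quantizers. Non-subtractive dither makes K error moments independent of the input, with a variance that grows linearly in K [9]. Subtractive dither with random step sizes gives exactly Gaussian errors [10, 11], but spends a constant fraction of a bit more per coordinate than entropy-coded uniform quantization. Its lattice version [12] needs a number of trials inverse to the packing density, which is exponential in the lattice dimension. Rotated dithered quantization is approximately Gaussian [13]. General channel simulation attains the optimal expected rate [14] by searching exponentially many candidates. The fixed-length cost of exactly simulating a finite channel was found in [15].

We show that DRIVE's own quantizers, and indeed arbitrary ones, support much stronger guarantees than unbiasedness.

- **Higher moments (Theorem 1).** With fixed-length messages, all error moments up to order K can be made exactly Gaussian. The cost is O(log d) bits and an additive O(√(K/d)) in the normalized variance.
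- **The exact law (Theorem 2).** With variable-length messages, the error can be made exactly Gaussian at the same asymptotic rate and variance. For scalar quantizers this takes O(d log² d) expected time.
- **The optimal budget (Theorem 3).** We give matching upper and lower bounds for all fixed-length schemes. For 1 ≪ K ≪ d, matching K moments costs Θ(√(Kd)) bits above the Shannon limit, with an explicit leading constant. For K/d → κ ∈ [0, ∞], we find the exact rate.

To our knowledge, the reduction from an arbitrary quantizer and the trade-off in K are both new. The endpoint K = ∞ of Theorem 3 is the Gaussian counterpart of [15].

## 2 Preliminaries

As in [2], each client shares randomness with the PS, independently of the inputs and of the other clients. The parties compute with exact real numbers, and running times count such operations. Tables that do not depend on the input are fixed in advance.

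**Notation:**

- R is a uniformly random orthogonal matrix. It can be sampled and applied in O(d²) operations [20].
- The target normalized variance is v > 0. We set σ = √(v/d) and θ_v = arctan √v.
- Hidden constants may depend on v, uniformly over compact subsets of (0, ∞), and on parameters described as fixed. We assume d is sufficiently large in terms of the same quantities.

**Problem formulation:** A client holds a unit vector x, and the PS outputs x̂. A scheme is *(K, v)-Gaussian* if, for every x and every polynomial p on ℝ^d of degree at most K,

$$\mathbb E\,p(\hat x-x)=\mathbb E\,p(\sigma N),\qquad N\sim\mathcal N(0,I_d).$$

For K = ∞ we require x̂ − x ∼ 𝒩(0, σ²I_d). The case K = 1 is unbiasedness. For K ≥ 2, the vector normalized mean squared error (vNMSE) is exactly v.

For a general vector, the client also sends its norm, just as DRIVE sends a scale. For a vector in the unit ball, it can instead append the coordinate √(1 − ‖x‖²), which the PS later discards.

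**Quantizers:** A *(B, θ)-quantizer* is a measurable map Q from the unit sphere to a set of at most 2^B vectors. We require that, for a uniform unit vector y, with probability at least 1/2 the vector Q(y) is nonzero and within angle θ of y. No symmetry or product structure is assumed.

## 3 The DRIVE Algorithm

For a unit vector x, DRIVE outputs

$$\hat x=S\,R^TQ(Rx),\qquad S=1/\langle Rx,Q(Rx)\rangle .$$

Theorem 1 of [2] states that 𝔼x̂ = x when Q is sign-symmetric. The scale forces ⟨x̂ − x, x⟩ = 0, so the error covariance depends on x. DRIVE is therefore not (2, v)-Gaussian for any v.

Write e = (x̂ − x)/σ. We call

$$(\xi,\eta)=\big(\langle e,x\rangle,\ \|e-\langle e,x\rangle x\|\big)$$

the *shape* of the error. The shape of a Gaussian error has density

$$\rho(\xi,\eta)\propto \eta^{d-2}e^{-(\xi^2+\eta^2)/2}\quad\text{on }H=\mathbb R\times(0,\infty).$$

Let D(t) be the disc of radius t about (0, √d). By Stirling's formula, ρ is bounded above by an absolute constant, and bounded below by a positive absolute constant on D(1).

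**Lemma 1.** *Let x̂ = Rᵀw, where w depends only on Rx and on randomness independent of R. Then the law of x̂ is invariant under orthogonal maps fixing x, and so is determined by the law of the shape.*

*Proof.* Let O be orthogonal with Ox = x. Then ROᵀ is distributed as R, and ROᵀx = Rx. Replacing R by ROᵀ leaves w unchanged and turns x̂ into Ox̂. ∎

This symmetry underlies the unbiasedness proofs in [1, 2, 5]. DRIVE uses it by choosing w on a line so that ξ = 0. Choosing w in a plane will let us control both ξ and η.

## 4 Extensions

### 4.1 Matching Higher Moments

Algorithm 1 takes a quantizer Q and a desired shape density m. Appendix A specifies its two selection steps.

**Algorithm 1: DRIVE with shape density m**

*Client:*
1. Compute y = Rx.
2. Use Q to select a unit codeword e₁ within angle θ + 1/d of y.
3. Let e₂ be a unit vector orthogonal to e₁, chosen by a fixed rule.
4. Select w ∈ span(e₁, e₂) from a short shared list, so that its shape relative to y has density m.
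5. Send the labels of e₁ and w.

*Parameter Server:*
1. Recover e₁, e₂ and w.
2. Output x̂ = Rᵀw.

The plane contains points at every angle from θ + 1/d to π/2 with y, but may contain none closer to y. We therefore need a density m that avoids small angles and has the same low-order moments as ρ. Appendix B constructs one and proves the following theorem.

**Theorem 1.** *There is an absolute constant C with the following property. Let Q be a (B, θ)-quantizer, let K ≥ 1, and suppose*

$$\arctan\sqrt v\ \ge\ \theta+C\sqrt{K/d}.$$

*Then Algorithm 1, with a suitable m, is (K, v)-Gaussian and always sends at most B + 3 log₂ d + O(1) bits. In expectation it uses O(1) calls to Q and O(d² + dK² log d) other operations.*

### 4.2 Choosing the Quantizer

Fix a finite set of between 2 and 2^b real levels, and let Q₁ round to the nearest level. The quantizer of [2] applies Q₁ to each coordinate of √d·y. For Z ∼ 𝒩(0, 1), put

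$$v_Q=\frac{\mathbb E\,Q_1(Z)^2}{(\mathbb E\,ZQ_1(Z))^2}-1 .$$

For Lloyd–Max levels this is EDEN's asymptotic vNMSE [3]. For signs it equals π/2 − 1.

**Corollary 1.** *For any such level set, symmetric or not, and any K = o(d), there is a (K, v)-Gaussian scheme with bd + O(log d) bits and v = v_Q + O(√(K/d)).*

*Proof.* Write y = N/‖N‖. By Chebyshev's and Markov's inequalities, each of the following holds with probability at least 0.9:

- √d/‖N‖ = 1 + O(d^{-1/2}).
- Only O(√d) coordinates of N lie within O(d^{-1/2}) of a rounding threshold.
- The sums ΣNᵢQ₁(Nᵢ) and ΣQ₁(Nᵢ)² are within O(√d) of their means.

On the first event, rescaling N to √d·y changes the level only of coordinates counted in the second. These coordinates are bounded, so the change of levels alters both sums by O(√d). Hence we have a (bd, θ)-quantizer with θ = arctan √v_Q + O(d^{-1/2}), and Theorem 1 applies. ∎

### 4.3 Exactly Gaussian Errors with Variable-Length Messages

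If messages can occasionally be long, the rare Gaussian errors that the plane cannot represent can be sent by another method. Appendix C proves the next two results.

**Theorem 2.** *There is an absolute constant C such that, if Q is a (B, θ)-quantizer and arctan √v ≥ θ + C√(log d / d), then some scheme satisfies*

$$\hat x-x\sim\mathcal N\big(0,(v/d)I_d\big)\quad\text{for every unit }x .$$

*Its length is at most B + 3 log₂ d + O(1), both in expectation and with probability at least 1 − d⁻⁴. In expectation it uses O(1) calls to Q and O(d²) other operations.*

**Corollary 2.** *Fix a level set as in Section 4.2 and any v > v_Q. There is a scheme whose error is exactly 𝒩(0, (v/d)I_d) for every x in the unit ball, with expected length (b + o(1))d and expected time O(d log² d).*

For example, 1 + o(1) bits per coordinate give an exactly Gaussian error with vNMSE arbitrarily close to DRIVE's π/2 − 1.

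### 4.4 The Optimal Bit Budget

Let B*(d, K, v) be the least B for which some (K, v)-Gaussian scheme has at most 2^B possible messages. Shared randomness and computation are unrestricted. With a = 1/√v, define

$$G(z,r)=\tfrac12\Big[\ln\big((a+z)^2+r^2\big)-z^2-r^2+1\Big],$$

$$\Gamma_\kappa=\{(z,r):r>0,\ z^2+(r-1/r)^2\le2\kappa\},\qquad b_v(\kappa)=\frac{1}{\ln 2}\sup_{\Gamma_\kappa}G .$$

**Theorem 3.** *Fix κ₀ > 0. For 4 ≤ K ≤ κ₀d,*

$$B^*(d,K,v)=d\,b_v(K/d)+O\big(K^{1/4}\sqrt d\big).$$

*Moreover, B\*(d, ∞, v) = d·b_v(∞) + O(log d). Consequently B\*/d → b_v(κ) whenever K ≥ 4 and K/d → κ ∈ [0, ∞].*

The proof is in Appendix D.

**Few moments:** The value b_v(0) = ½ log₂(1 + 1/v) is the Shannon limit. We have ∇G(0,1) = (a, −a²)/(1 + a²). To first order, Γ_κ is the ellipse z² + 4(r − 1)² ≤ 2κ. Thus, when K → ∞ and K/d → 0,

$$B^*(d,K,v)=\frac d2\log_2\Big(1+\frac1v\Big)+(1+o(1))\,\frac{\sqrt{2v+1/2}}{(1+v)\ln2}\,\sqrt{Kd}.$$

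For fixed θ ∈ (0, π/2), the sphere can be covered by d^{O(1)}(sin θ)^{-d} caps of angular radius θ [16]. Using such a covering as Q shows that the slack √(K/d) in Theorem 1 has the optimal order once K exceeds a constant.

**The exact law:** Among points with (a + z)² + r² fixed, G is largest as r → 0 with a + z > 0. Optimizing z gives

$$b_v(\infty)=\log_2\tau+\frac{1-\tau^{-2}}{2\ln2},\qquad \tau=\frac{a+\sqrt{a^2+4}}2 .$$

| Bits b | v = v_Q | b_v(0) | b_v(∞) |
|---|---|---|---|
| 1 | 0.571 | 0.730 | 1.409 |
| 2 | 0.133 | 1.545 | 2.261 |
| 3 | 0.0358 | 2.428 | 3.149 |

*Table 1: Optimal fixed-length rates at the variances of the Lloyd–Max quantizers.*

In each row b_v(∞) > b. Variable length is therefore necessary in Theorem 2 and Corollary 2.

### 4.5 The Resulting NMSE

Suppose n clients independently use (K, v)-Gaussian schemes with K ≥ 2 and send their norms. Put σ_c² = v‖x_c‖²/d. The error of the average has the same first K moments as 𝒩(0, n⁻²Σσ_c²·I_d). Its mean squared error, divided by the clients' average squared norm, is exactly v/n.

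The same messages also give unbiased estimates of nonlinear statistics. Let f be a polynomial of degree at most K in each client's vector, and let Δ_c be the Laplacian in x_c. On such polynomials, averaging over the errors acts as exp(½Σσ_c²Δ_c). Hence

$$\Big[\exp\Big(-\tfrac12\sum_c\sigma_c^2\Delta_c\Big)f\Big](\hat x_1,\dots,\hat x_n)$$

is an unbiased estimate of f(x₁, …, x_n). The clients need not know f.

## 5 Conclusions and Future Work

The symmetry that makes DRIVE unbiased also allows its error to have o(d) Gaussian moments under a fixed budget, and an exactly Gaussian law under an expected budget. The asymptotic variance of the chosen quantizer is preserved in both cases.

Several questions remain open. The scheme attaining Theorem 3 takes exponential time. We prove that the tables used in Theorems 1 and 2 exist and have polynomial size, but do not bound the time needed to construct and certify them. Finally, our guarantees assume that the whole message arrives, and we have not extended them to the packet-loss setting of [2, 3].

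## References

[1] S. Vargaftik, R. Ben Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, M. Mitzenmacher. DRIVE: One-bit Distributed Mean Estimation. *NeurIPS*, 2021.

[2] The same authors. Communication-Efficient Federated Learning via Robust Distributed Mean Estimation. Technical report, 2021.

[3] The same authors. EDEN: Communication-Efficient and Robust Distributed Mean Estimation for Federated Learning. *ICML*, 2022. arXiv:2108.08842.

[4] A. T. Suresh, F. X. Yu, S. Kumar, H. B. McMahan. Distributed Mean Estimation with Limited Communication. *ICML*, 2017.

[5] J. Gao, C. Long. RaBitQ: Quantizing High-Dimensional Vectors with a Theoretical Error Bound for Approximate Nearest Neighbor Search. *SIGMOD*, 2024.

[6] R. Ben-Basat, W. Kuszmaul, M. Mitzenmacher, A. Portnoy, S. Vargaftik. Quantizing With Randomized Hadamard Transforms: Efficient Heuristic Now Proven. arXiv:2605.06014, 2026.

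[7] Y. Feng, P. Indyk, M. Kapralov, D. Krachun, B. Prokhorov. DASHQuant: Provable Quantization with a Single Randomized Hadamard Transform. arXiv:2605.13810, 2026.

[8] H. Lin, V. Mirrokni, D. P. Woodruff. Pairwise-Independent Dithering for Single-Stage Hadamard Quantization. arXiv:2608.02564, 2026.

[9] R. M. Gray, T. G. Stockham. Dithered Quantizers. *IEEE Trans. Inf. Theory*, 1993.

[10] D. B. Wilson. Layered Multishift Coupling for Use in Perfect Sampling Algorithms. *Fields Institute Communications* 26, 2000.

[11] M. Hegazy, R. Leluc, C. T. Li, A. Dieuleveut. Compression with Exact Error Distribution for Federated Learning. *AISTATS*, 2024.

[12] C. W. Ling, C. T. Li. Rejection-Sampled Universal Quantization for Smaller Quantization Errors. *ISIT*, 2024.

[13] S. Kobus, L. Theis, D. Gündüz. Gaussian Channel Simulation with Rotated Dithered Quantization. *ISIT*, 2024.

[14] C. T. Li, A. El Gamal. Strong Functional Representation Lemma and Applications to Coding Theorems. *IEEE Trans. Inf. Theory*, 2018.

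[15] T. S. Cubitt, D. Leung, W. Matthews, A. Winter. Zero-Error Channel Capacity and Simulation Assisted by Non-Local Correlations. *IEEE Trans. Inf. Theory*, 2011.

[16] K. Böröczky Jr., G. Wintsche. Covering the Sphere by Equal Spherical Balls. In *Discrete and Computational Geometry*, Springer, 2003.

[17] H. N. Mhaskar, E. B. Saff. Where Does the Sup Norm of a Weighted Polynomial Live? *Constructive Approximation*, 1985.

[18] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton, 1982.

[19] G. Szegő. *Orthogonal Polynomials*, 4th edition. AMS, 1975.

[20] G. W. Stewart. The Efficient Generation of Random Orthogonal Matrices with an Application to Condition Estimators. *SIAM J. Numer. Anal.*, 1980.

[21] W. Hoeffding. Probability Inequalities for Sums of Bounded Random Variables. *JASA*, 1963.

## A Sampling in a Plane

We use truncated rejection sampling in which the failure event supplies part of the target law. A similar device appears in [15].

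**Lemma 2.** *Let h ≥ 0 be a public function with integral M, let V₁, …, V_L be public probability densities, and let 0 < δ ≤ 1/2. Suppose the client holds a probability density f with δV_l ≤ f ≤ h for some l. Then it can give the PS an exact sample from f using one of L + ⌈2M ln(1/δ)⌉ messages.*

*Proof.* The parties share J = ⌈2M ln(1/δ)⌉ independent samples from h/M. The client accepts each with probability γ(f − δV_l)/h, evaluated at that sample, and sends the first accepted index. If none is accepted, it sends l and the PS samples from V_l.

The failure probability is (1 − γ(1 − δ)/M)^J, which is at most δ at γ = 1. Choose γ ∈ (0, 1] to make it exactly δ. An accepted sample has density (f − δV_l)/(1 − δ), so the output has density f. ∎

**Lemma 3.** *Let Q be a (B, θ)-quantizer, and let t ≥ 1 satisfy θ_v ≥ θ + 3t/√d. Let m be a probability density supported in D(t), with m ≤ 2ρ everywhere and m ≥ ρ/2 on D(1). Then Algorithm 1 can be implemented with B + 3 log₂ d + O(1) bits. In expectation it uses O(1) calls to Q, O(d log d) evaluations of m, and O(d²) other operations.*

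*Proof.* **Selecting e₁.** Round y to the grid d⁻²ℤ^d and normalize. The result y′ is within angle 1/d of y and takes at most (2d² + 1)^d values.

Draw J = ⌈d log₂(2d² + 1)⌉ + 2 independent uniform orthogonal matrices O_j. Call j good for y′ if Q(O_j y′) is nonzero and within angle θ of O_j y′. Each j is good independently with probability at least 1/2. By a union bound, with probability at least 3/4 every y′ has a good index.

Try the indices in order. The number of trials, averaged over uniform y, has expectation at most 2, so it is at most 4 with probability at least 1/2. Fix a list with both properties. The client sends the first good j and the label of Q(O_j y′). Both parties take e₁ to be the direction of O_jᵀQ(O_j y′).

**Selecting w.** Put θ′ = θ + 1/d. For a point w, let T = ⟨w, y⟩ and U = ‖w − Ty‖. Its shape is ((T − 1)/σ, U/σ).

In the coordinates (T, U), the disc D(t) has center (1, √v) and radius σt. Seen from the origin, it subtends a half-angle of at most arcsin(t/√d) < 2t/√d about the direction θ_v < π/2. It therefore lies in the cone U > |T| tan θ′.

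Let c be the length of the projection of y onto span(e₁, e₂). Then c ≥ cos θ′ ≥ (1 + v)^{-1/2}. Choose orthonormal coordinates (α, β) in this plane, with the first axis along the projection. Then

$$T=c\alpha,\qquad U^2=(1-c^2)\alpha^2+\beta^2,\qquad \left|\frac{\partial(T,U)}{\partial(\alpha,\beta)}\right|=\frac{c|\beta|}{U}\le1 .$$

Each of the half-planes β > 0 and β < 0 maps diffeomorphically onto {U > |T|√(1 − c²)/c}, which contains the cone above. Hence

$$f(w)=\frac{c|\beta|}{2\sigma^2U}\;m\Big(\frac{T-1}{\sigma},\frac U\sigma\Big)$$

is a probability density on the plane whose shape has density m.

We apply Lemma 2 in the public coordinates given by e₁ and e₂. The density f is O(σ⁻²) and vanishes outside ‖w‖ ≤ 2√(1 + v). A constant on that disc is an envelope h with M = O(d).

Let the V_l be uniform on discs of radius σ/4, centered at the O(d) points of (σ/4)ℤ² in that disc. The map w ↦ (T, U) is 1-Lipschitz, and some point of the plane maps to (1, √v). So some V_l is supported on points whose shapes lie in D(1/2).

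Since D(1) lies in the cone, these points satisfy U − |T| tan θ′ ≥ σ/2. Therefore β² ≥ U² − T² tan²θ′ ≥ σ²/4, and f is at least a constant times 1/σ there. Thus f ≥ δV_l with δ a constant times σ.

Lemma 2 uses O(d log d) messages, and j also takes O(d log d) values. This gives the stated length and running time. ∎

## B Moment Matching Proof

Let 𝒫_K be the span of the monomials ξ^i η^{2j} with i + 2j ≤ K. The next lemma is a restricted-range inequality in the spirit of [17], proved by Agmon's method [18]. Set

$$\lambda=\sqrt{(d-2)(d-3)},\qquad W=\xi^2+(\eta-\lambda/\eta)^2,\qquad A=\{W\le2K+6\}\subset H .$$

Let Ω consist of the points of H within distance C₁ ln(K + 2) of A, where C₁ is a sufficiently large absolute constant.

**Lemma 4.** *We have D(1) ⊂ Ω ⊂ D(C₂√K) for an absolute constant C₂. Every p ∈ 𝒫_K satisfies*

$$\sup_H|p|\rho\le8(K+2)^3\int_H|p|\rho,\qquad\int_{H\setminus\Omega}|p|\rho\le\frac12\int_\Omega|p|\rho.\tag{1}$$

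*Proof.* Since |η − λ/η| ≥ |η − √λ|, the set A lies in the disc of radius √(2K + 6) about (0, √λ). It contains this center, and |√λ − √d| ≤ 1. This proves the inclusions.

The space ρ𝒫_K has an orthonormal basis in L²(H) consisting of products ψ_{ij} = h_i(ξ)ℓ_j(η) with i + 2j ≤ K. Here

$$h_i\propto H_i(\xi)e^{-\xi^2/2},\qquad \ell_j\propto L_j^{(d-5/2)}(\eta^2)\,\eta^{d-2}e^{-\eta^2/2}$$

are the normalized Hermite and Laguerre functions. They satisfy [19, Chapter V]

$$-h_i''+\xi^2h_i=(2i+1)h_i,\qquad-\ell_j''+(\eta^2+\lambda^2/\eta^2)\ell_j=(4j+2d-3)\ell_j .$$

Since λ ≥ d − 3, we obtain (−Δ + W)ψ_{ij} = E_{ij}ψ_{ij} with E_{ij} ≤ 2K + 4.

As W ≥ 0, both ‖h_i′‖₂² and ‖ℓ_j′‖₂² are at most 2K + 4. The one-dimensional inequality ‖f‖_∞² ≤ 2‖f‖₂‖f′‖₂ then gives ‖ψ_{ij}‖_∞² ≤ 8(K + 2).

Put ψ = pρ and Λ² = 8(K + 2)³. There are at most (K + 1)² basis functions, so Cauchy–Schwarz gives ‖ψ‖_∞ ≤ Λ‖ψ‖₂. Combining this with ‖ψ‖₂² ≤ ‖ψ‖_∞‖ψ‖₁ gives ‖ψ‖₂ ≤ Λ‖ψ‖₁. The first inequality in (1) follows.

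Let φ be the distance to A. Multiply the equation for ψ_{ij} by e^{2φ}ψ_{ij} and integrate by parts. There are no boundary terms, because ψ_{ij} has Gaussian decay and vanishes to order d − 2 at η = 0. We get

$$\int_H|\nabla(e^\varphi\psi_{ij})|^2+\int_H\big(W-E_{ij}-|\nabla\varphi|^2\big)e^{2\varphi}\psi_{ij}^2=0 .$$

The bracket is at least 1 off A. On A it is at least −(2K + 5), and φ = 0. Hence ∫_{H∖A} e^{2φ}ψ_{ij}² ≤ 2K + 5. Expanding ψ in the basis gives

$$\|e^\varphi\psi\|_{L^2(H\setminus A)}\le\Lambda\|\psi\|_2\le\Lambda^2\|\psi\|_1 .$$

Since ∫_H e^{−φ} = O(K), Cauchy–Schwarz yields, for t > 0,

$$\int_{\varphi>t}|\psi|\le\Lambda^2\|\psi\|_1\,e^{-t/2}\,O(\sqrt K).$$

At t = C₁ ln(K + 2) this is at most ‖ψ‖₁/3, which proves the second inequality. ∎

**Proof of Theorem 1.** Give 𝒫_K the norm ∫_Ω |p|ρ. By (1), the functional p ↦ ∫_{H∖Ω} pρ has norm c₀ ≤ 1/2. By the Hahn–Banach theorem, it equals p ↦ ∫_Ω pgρ for some g with ‖g‖_∞ = c₀. Define

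$$m=(1+g)\,\rho\,\mathbf 1_\Omega.\tag{2}$$

Then ∫pm = ∫pρ for all p ∈ 𝒫_K. In particular m is a probability density, and ρ/2 ≤ m ≤ 3ρ/2 on Ω.

The functional attains its norm at some nonzero polynomial p₀, which forces g = c₀ sign(p₀) almost everywhere on Ω. So g can be evaluated in O(K²) operations from stored coefficients.

With C = 3C₂, Lemma 3 applies to m with t = C₂√K. By Lemma 1, the normalized error is invariant under orthogonal maps fixing x. Averaging a polynomial of degree at most K over these maps gives an element of 𝒫_K. Its expectation is therefore the Gaussian one. ∎

## C Exact Gaussianity Proof

**Proof of Theorem 2.** By Gaussian concentration, for t a sufficiently large constant times √(log d), the density ρ has mass at most d⁻⁴ outside D(t). Let m be ρ conditioned on D(t). It satisfies the hypotheses of Lemma 3.

The client first computes an estimate x̃ with the layered quantizer of [10, 11]. For each coordinate, the parties share a step sᵢ distributed as 2σχ₃ and a dither uᵢ uniform on [−1/2, 1/2], all independent. Set

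$$k_i=\operatorname{round}(x_i/s_i+u_i),\qquad\tilde x_i=s_i(k_i-u_i).$$

Given sᵢ, the error is uniform on [−sᵢ/2, sᵢ/2]. A χ₃ variable times an independent uniform variable on [−1, 1] is standard normal. Hence x̃ ∼ 𝒩(x, σ²I_d).

If the shape of x̃ lies outside D(t), the client sends the integers kᵢ and the PS outputs x̃. Otherwise the client runs Algorithm 1 with density m and fresh randomness. One bit distinguishes the cases. By Lemma 1, Algorithm 1 outputs the Gaussian law conditioned on its shape lying in D(t). The mixture is therefore exactly 𝒩(x, σ²I_d).

Since |kᵢ| ≤ 1 + 1/sᵢ, a standard prefix code for the integers has total length with second moment O(d² log² d). By Cauchy–Schwarz, the first case adds O(d log d)·d⁻² = o(1) to the expected length. ∎

**Proof of Corollary 2.** Choose ε ∈ (0, 1) with v/(1 + ε) > v_Q. Let ℓ = ⌈C′ log² d⌉ for a large constant C′, and pad x with zeros to a dimension d′ < d + ℓ divisible by ℓ.

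Apply random signs, an orthonormal discrete cosine transform, and a random permutation. The transform has entries of size at most √(2/d′). By Hoeffding's inequality, with probability at least 3/4 every squared coordinate is O(log d / d).

Given this event, consider a block of ℓ coordinates. The Chernoff bound, which also holds for sampling without replacement [21], shows that its squared norm exceeds (1 + ε)ℓ/d with probability at most exp(−cε²ℓ/log d), for an absolute constant c > 0. So with probability at least 1/2, no block exceeds this bound. The client repeats with fresh shared randomness until that happens, and sends the number of attempts in unary.

Divide each block by √((1 + ε)ℓ/d) and append a coordinate to make it a unit vector. Apply Theorem 2 to the blocks independently, in dimension ℓ + 1, with parameter

$$v'=\frac{v(\ell+1)}{(1+\varepsilon)\ell}.$$

Its hypothesis holds for large d by the proof of Corollary 1.

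Conditionally on the chosen transform, the rescaled coordinate errors are independent 𝒩(0, v/d). This law is unchanged by the inverse transform, so the dependence of the chosen attempt on x has no effect. Each block costs bℓ + O(log ℓ) expected bits and O(ℓ²) expected operations. ∎

## D Optimal Budget Proof

Write (z, r) = (ξ, η)/√d. The vector x̂/√v has component a + z along x and a perpendicular component of length r.

### Upper bound

For finite K, the target law is 𝒩(x, σ²I_d) reweighted by m/ρ evaluated at the shape, with m as in (2). It is (K, v)-Gaussian by Appendix B. For K = ∞, take m = ρ and Ω = H. Let G* be the supremum of G over Ω/√d. Then G* ≥ G(0,1) > 0. We sample the target with Lemma 2.

**The envelope.** On its support, the target density of Y = x̂/√v is at most

$$2\Big(\frac d{2\pi}\Big)^{d/2}e^{-d(z^2+r^2)/2}\ \le\ 2\Big(\frac d{2\pi e}\Big)^{d/2}e^{dG^*}\|Y\|^{-d}.$$

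Use the right side as the envelope for 1/2 ≤ ‖Y‖ ≤ C″, where C″ is a large constant. The unit sphere has area Θ(√d)(2πe/d)^{d/2}, so this part has integral O(√d)e^{dG*}.

Elsewhere use 2(d/2π)^{d/2}exp(−d(‖Y‖ − a)²/2). Its integral is O((√e/2)^d) over ‖Y‖ < 1/2, and O(1) over ‖Y‖ > C″. Thus M = O(√d)e^{dG*}.

**The fallback.** Cover the sphere by d^{O(1)}(1 + 1/v)^{d/2} caps of angular radius θ_v [16]. Through each cap center fix a great circle, scale it to radius √(1 + v), and mark O(√d) points on it with spacing at most σ/4. Let the V_l be uniform on the d-dimensional balls of radius σ/4 about the marked points. Their number is at most d^{O(1)}e^{dG*}.

If x lies in a cap, the corresponding circle contains a point at angle exactly θ_v from x. That point has shape (0, √d). Hence one of the balls contains only points with shapes in D(1/2).

On this ball, the target density is at least σ^{-d}e^{−O(d)}, while V_l = σ^{-d}e^{O(d log d)}. We may therefore take ln(1/δ) = O(d log d), and Lemma 2 gives

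$$B^*\le dG^*/\ln2+O(\log d).$$

This is the claim for K = ∞.

For K ≤ κ₀d, note that A/√λ = Γ_{(K+3)/λ}. Also, r is a 1-Lipschitz function of r − 1/r. It follows that every point of Ω/√d is within O(log(K + 2)/√d) of Γ_{K/d}. Since max(G, 0) is Lipschitz on bounded sets,

$$dG^*/\ln2\le d\,b_v(K/d)+O\big(\sqrt d\,\log(K+2)\big),$$

which is within the stated error.

### Lower bound

Fix all the randomness available to the PS. It then has at most 2^B possible outputs. For uniform x, the squared sine of its angle with a fixed line has law Beta((d − 1)/2, 1/2). This law stochastically dominates Beta((d − 1)/2, 1). A union bound gives

$$\inf_x\Pr\big[\hat x\ne0,\ \sin\angle(x,\hat x)\le s\big]\le2^Bs^{d-1}.\tag{3}$$

**Finite K.** Let (z₀, r₀) maximize G on Γ_{K/d}. This point lies in a compact subset of H depending only on κ₀. We show that the moments force every scheme to put mass near it. The method is a two-variable form of the Chebyshev–Markov–Stieltjes argument [19].

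Put

$$\mu_1=dz_0^2/4,\qquad\mu_2=d(r_0-1/r_0)^2/8,\qquad J=\lceil\sqrt K\rceil .$$

Then μ₁ + 2μ₂ ≤ K/2. For suitable signs ε₁ and ε₂,

$$t_1:=\sqrt d\,z_0=2\varepsilon_1\sqrt{\mu_1},\qquad t_2:=dr_0^2=d+4\mu_2+2\varepsilon_2\sqrt{2\mu_2(d+2\mu_2)} .$$

Under ρ, the variables X₁ = ξ and X₂ = η² are independent, with laws 𝒩(0,1) and χ²_{d−1}. Their orthonormal polynomials satisfy Xp_j = α_{j+1}p_{j+1} + β_jp_j + α_jp_{j−1}, where

$$(\alpha_j,\beta_j)=(\sqrt j,\,0)\ \text{ for }X_1,\qquad(\alpha_j,\beta_j)=\big(\sqrt{2j(2j+d-3)},\ 4j+d-1\big)\ \text{ for }X_2 .$$

For i = 1, 2, let qᵢ = 1 if μᵢ < J + 2. Otherwise let

$$q_i=J^{-1/2}\sum_{j=\lfloor\mu_i\rfloor-J-1}^{\lfloor\mu_i\rfloor-2}\varepsilon_i^{\,j}\,p_j(X_i).$$

In both cases 𝔼qᵢ² = 1. In the second case, the recurrence gives

$$\|(X_i-t_i)q_i\|_2\le\max_j\big|\beta_j+\varepsilon_i(\alpha_j+\alpha_{j+1})-t_i\big|+\frac{4\max_j\alpha_{j+1}}{\sqrt J}.$$

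Here j ranges over the summation window, and the last term accounts for its two ends. We have |j − μᵢ| = O(J) and j ≤ K = O(d). Using |√s − √s′| ≤ √|s − s′|, the right side is O(√J + √(K/J)) = O(K^{1/4}) for i = 1, and O(K^{1/4}√d) for i = 2. The same bounds hold when qᵢ = 1, because then μᵢ = O(J).

Put q = q₁q₂ and P = (X₁ − t₁)² + (X₂ − t₂)²/d. We have shown that 𝔼_ρ[Pq²] ≤ C₃√K for a constant C₃. Let F = 2C₃√K − P.

As a polynomial in the error vector, q has degree at most K/2 − 2, so Fq² has degree at most K. For every input, a (K, v)-Gaussian scheme therefore satisfies

$$C_3\sqrt K\le\mathbb E[Fq^2]\le2C_3\sqrt K\;\Pr[F>0]\,\sup_{F>0}q^2.\tag{4}$$

On {F > 0}, the point (z, r) is within O(K^{1/4}/√d) of (z₀, r₀). On compact subsets of H, Stirling's formula gives

$$\rho(\sqrt d\,z,\sqrt d\,r)=e^{-dI(z,r)+O(1)},\qquad I(z,r)=\tfrac12(z^2+r^2-1)-\ln r .$$

The first inequality of (1), applied to q², gives q²ρ ≤ 8(K + 2)³. Hence (4) implies

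$$\Pr[F>0]\ge\exp\big(-dI(z_0,r_0)-O(K^{1/4}\sqrt d)\big).$$

On this event, the sine of the angle between x and x̂ is at most s₀ + O(K^{1/4}/√d), where s₀ = r₀/√((a + z₀)² + r₀²). Substituting in (3),

$$B\ln2\ge d\big(-\ln s_0-I(z_0,r_0)\big)-O(K^{1/4}\sqrt d)=d\,G(z_0,r_0)-O(K^{1/4}\sqrt d).$$

**K = ∞.** Note that a + 1/τ = τ. Consider the event that 1/τ ≤ z ≤ 1/τ + 1/d and η ≤ 1. By the volume formula for the unit ball in ℝ^{d−1}, its Gaussian probability is at least

$$d^{-O(1)}\,e^{-d/(2\tau^2)}\,(e/d)^{(d-1)/2}.$$

On this event the sine is at most 1/(τ√d). Thus (3) gives B ≥ d·b_v(∞) − O(log d).

Finally, b_v is continuous on [0, ∞) and increases to b_v(∞), and B* is nondecreasing in K. The limit statement follows. ∎
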